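# Combining Spatial and Temporal Logics: Short Proofs of the Complexity Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev classified the combinations of the temporal logic $\mathcal{PTL}$ with the spatial logics $\mathcal{RCC}$-8, $\mathcal{BRCC}$-8, $\mathcal{RC}$ and $\mathcal S4_u$ in which 'next time' applies to spatial terms. Over arbitrary topological spaces, satisfiability is respectively PSPACE-complete, EXPSPACE-complete, 2EXPSPACE-complete and undecidable. We give short, elementary proofs of this classification and of the undecidability of $\mathcal S4_u$ combined with 'always' alone. The proofs cover the flows of time $\mathbb N$ and $\mathbb Z$, with or without the finite state assumption, and finite flows. For the same classes of models, we extend undecidability to the fragment $\mathcal{RC}^{max}$ of $\mathcal S4_u$.

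## 1. Introduction

A temporal logic that can compare the present extent of a region with its future extent may be far more complex than its spatial and temporal parts. Such logics were introduced by Wolter and Zakharyaschev (2000). Gabelaia et al. (2005) established a hierarchy running from PSPACE to undecidability; for a survey see Kontchakov et al. (2007).

Their proof treats each level by a different method. Undecidability is obtained by passing to Aleksandrov spaces through ultrafilters and writing instances of Post's correspondence problem along chains of points. (Konev et al., 2006, use the same problem for dynamic topological logics.) The two exponential lower bounds rest on corridor tilings and on nested 'yardsticks' in the style of Stockmeyer (1974). The three upper bounds use quasimodels, an embedding into first-order temporal logic, and a resolution calculus together with a completion property in the style of Balbiani and Condotta (2002). We know of no shorter proofs in the literature.

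*Our aim is to derive the whole hierarchy from three observations.*

1. Counting needs only equality and an operation that keeps enlarging a set. This gives undecidability.
2. Disjoint nonempty sets can serve as memory cells. There are $2^n$ products of $n$ regions and their complements, and $2^{2^n}$ ways for a further region to behave at a point where all these products meet. This gives both exponential lower bounds in one reduction.
3. A family of paths in a graph is described by a single path in the graph of its subsets. This gives all three upper bounds with one algorithm.

Several ingredients are borrowed. Gabelaia et al. already use a time-independent 'stripe', broom spaces, sets of sets of types, and binary clauses for $\mathcal{RCC}$-8. Our paths are a stripped-down form of the runs of Hodkinson et al. (2000). Hampson and Kurucz (2015) use counter machines for other two-dimensional logics and record increments and decrements separately. The operation $F$ of Appendix A is dual to a classical one from the theory of resolvable sets (Kuratowski, 1966), and the graph of subsets is the Egli–Milner lifting. That each order of storage buys one exponential is also familiar (e.g., Jones, 2001). No lemma of Gabelaia et al. is assumed.

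Section 2 fixes notation, Section 3 states the results, and Section 4 compares the arguments with the original ones. The appendices contain the proofs.

## 2. Logics of Space and Time

### 2.1 Space

The *terms* of $\mathcal S4_u$ are built from variables by complement $\overline\tau$, intersection $\sqcap$ and interior $\mathbf I$. They denote subsets of a nonempty topological space $U$. Union $\sqcup$, difference $\setminus$, symmetric difference $\triangle$ and closure $\mathbf C$ are definable. An *atom* $\forall\tau$ says that $\tau$ denotes $U$, and formulas are Boolean combinations of atoms. We use $\tau=\tau'$ and $\tau\subseteq\tau'$ as the obvious abbreviations.

A *region* is a possibly empty set $X$ with $X=\mathbf{CI}X$. Regions form a Boolean algebra with
$$0=\emptyset,\qquad X+Y=X\cup Y,\qquad X\cdot Y=\mathbf{CI}(X\cap Y),\qquad -X=\mathbf{CI}\overline X=U\setminus\mathbf IX .$$
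Its symmetric difference is written $\oplus$. *Region terms* $\varrho,\sigma$ are built by $-$ and $\cdot$ from *region variables* $\mathbf{CI}p$, which we write simply as $p$. The relevant fragments of $\mathcal S4_u$ are these:

- In $\mathcal{RC}^{max}$, terms are built from region terms by set operations and $\mathbf I$.
- In $\mathcal{RC}$, terms are built by set operations from terms $\varrho$ and $\mathbf I\varrho$.
- In $\mathcal{BRCC}$-8, the only atoms are
$$\varrho\sqcap\sigma=\emptyset,\qquad \varrho\subseteq\mathbf I\sigma,\qquad \mathbf I\varrho\sqcap\mathbf I\sigma=\emptyset,\qquad \varrho\subseteq\sigma. \tag{1}$$
- $\mathcal{RCC}$-8 is $\mathcal{BRCC}$-8 without $-$ and $\cdot$.

The eight traditional $\mathcal{RCC}$-8 predicates are Boolean combinations of the atoms (1). Our lower bounds for the last two languages use only equality of regions, so they hold for the traditional syntax too.

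A *broom* is a space consisting of a nonempty set of isolated *leaves* and a *root* whose only neighbourhood is the whole broom. In a disjoint union of brooms, the regions are the closures of sets of leaves. A root lies in a region iff one of its leaves does, and the Boolean operations act on leaves as set operations.

### 2.2 Time

A *flow of time* is $\mathbb N$, $\mathbb Z$ or a finite interval of integers. $\mathcal{PTL}$ has the strict operators $\mathcal U$ and $\mathcal S$. The formula $\psi\,\mathcal U\chi$ holds at $t$ if $\chi$ holds at some $v>t$ and $\psi$ holds strictly between $t$ and $v$; $\mathcal S$ is the mirror image of $\mathcal U$. These define $\bigcirc$ (false at a last moment), the strict future operators $\Diamond,\Box$ and their past versions $\Diamond_P,\Box_P$. Put $\Box^+\psi=\psi\wedge\Box\psi$ and $\Diamond^+\psi=\psi\vee\Diamond\psi$.

## 3. Combining Space and Time

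### 3.1 Languages and Models

A *model* consists of a flow of time, a space $U$, and a set $p(t)\subseteq U$ for each variable $p$ and moment $t$. Temporal operators act on terms pointwise. In particular,
$$(\bigcirc\tau)(t)=\tau(t+1),\qquad (\Box\tau)(t)=\bigcap_{v>t}\tau(v),$$
with values $\emptyset$ and $U$, respectively, at a last moment.

The language $\mathcal{PTL}\times\mathcal L$ allows $\mathcal U$ and $\mathcal S$ on formulas and on terms. Its fragment $\mathcal{PTL}\circ\mathcal L$ allows only $\bigcirc$ on terms. Its fragment $\mathcal{PTL}_\Box\times\mathcal L$ allows only $\Box$ and $\Box_P$, on both formulas and terms. If $\mathcal L$ is one of the region languages, the terms to which temporal operators apply are the region terms, and the result, prefixed by $\mathbf{CI}$, is again a region term. For $\bigcirc$ this prefix changes nothing and we omit it.

A model satisfies the *finite state assumption* (**FSA**) if each term takes finitely many values. It suffices that each variable does: the values of $\tau\,\mathcal U\tau'$ and $\tau\,\mathcal S\tau'$ then lie, inductively, in the finite field of sets generated by the values of $\tau$ and $\tau'$.

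### 3.2 The Hierarchy

We consider five *classes of models*: those over $\mathbb N$, over $\mathbb Z$, over $\mathbb N$ with **FSA**, over $\mathbb Z$ with **FSA**, and over finite flows. In each class the topological space is arbitrary.

**Theorem 3.1.** *In each of the five classes, satisfiability is*

1. *undecidable for $\mathcal{PTL}\circ\mathcal S4_u$ and $\mathcal{PTL}_\Box\times\mathcal S4_u$, hence also for $\mathcal{PTL}\times\mathcal S4_u$;*
2. *PSPACE-complete for $\mathcal{PTL}\circ\mathcal{RCC}$-8;*
3. *EXPSPACE-complete for $\mathcal{PTL}\circ\mathcal{BRCC}$-8;*
4. *2EXPSPACE-complete for $\mathcal{PTL}\circ\mathcal{RC}$.*

*Undecidability and the lower bounds need no past operators.*

This comprises Theorems 3.3 and 3.5–3.10 of Gabelaia et al. It also settles part 2 under **FSA**, which their Table 1 places between PSPACE and EXPSPACE. Part 1 is proved in Appendix A, the lower bounds in Appendix B, and the upper bounds in Appendix C.

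### 3.3 Two Supplements

**Corollary 3.2.** *Over finite flows, and over $\mathbb N$ or $\mathbb Z$ with **FSA**, satisfiability is EXPSPACE-complete for $\mathcal{PTL}\times\mathcal{BRCC}$-8 and 2EXPSPACE-complete for $\mathcal{PTL}\times\mathcal{RC}$.*

**Theorem 3.3.** *In each of the five classes, satisfiability is undecidable for $\mathcal{PTL}\circ\mathcal{RC}^{max}$ and $\mathcal{PTL}_\Box\times\mathcal{RC}^{max}$.*

The corollary recovers Theorem 3.13 and the $\mathcal{BRCC}$-8 case of Theorem 3.12 of Gabelaia et al. Our Theorem 3.3 answers their third open problem for these classes. Both are proved in Appendix D, on which Theorem 3.1 does not depend.

## 4. Conclusion

Table 1 shows what has been replaced.

| Result | Gabelaia et al. (2005) | This paper |
|---|---|---|
| Undecidability | ultrafilters; two encodings of Post's problem | one counter formula, read in any space |
| EXPSPACE-hardness | reduction to brooms; corridor tilings | a region used as memory |
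| 2EXPSPACE-hardness | reduction to brooms; nested yardsticks | the same, with a second memory |
| 2EXPSPACE upper bound | periodic quasimodels | paths in $PPG$ |
| EXPSPACE upper bound | first-order temporal logic | paths in $P(G\times G)$ |
| PSPACE upper bound | resolution; completion property | the same paths, closed under majority |
| **FSA** | filtration; finitary quasimodels | a formula saying that a state recurs |

Table 1: The two proofs. The graph $G$ and the operation $P$ are defined in Appendix C.

We have not revisited the remaining results of Gabelaia et al., which concern logics without temporal operators on terms, the fragment $\mathcal{RC}^-$, the lower bound for $\mathcal{PTL}_\Box\times\mathcal{BRCC}$-8, and dense or arbitrary flows of time. Nor do our arguments decide $\mathcal{PTL}\times\mathcal{BRCC}$-8 over $\mathbb N$ without **FSA**.

## Appendix A. Undecidability

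All our machine encodings have the form
$$\mathsf{init}\ \wedge\ \Diamond^+\mathsf{halt}\ \wedge\ \Box^+(\neg\mathsf{halt}\to\mathsf{step}), \tag{2}$$
where $\mathsf{halt}$ has no temporal operators. When (2) holds at some moment, we number that moment $0$ and let $T\ge0$ be the first moment at which $\mathsf{halt}$ holds. Then $\mathsf{step}$ holds at $0,\dots,T-1$.

To satisfy (2), we shall specify a finite space and values at moments $0,\dots,T$, with $\mathsf{halt}$ true at $T$. Keeping the values constant before $0$ and after $T$ then yields a model in each of the five classes.

An *increment system* has variables $n_1,\dots,n_k$, initially $0$, and Boolean combinations $\gamma_1,\dots,\gamma_k,\eta$ of equations $n_i=n_j$. In one step, all $n_i$ for which $\gamma_i$ holds are simultaneously increased by $1$. The system *halts* if $\eta$ ever holds. We write $n_i(t)$ for the value after $t$ steps.

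**Lemma A.1.** *Halting of increment systems is undecidable.*

**Proof.** It is undecidable whether a deterministic two-counter machine, started with empty counters, reaches its halting state (Minsky, 1967). For each non-initial state add a counter that is $1$ in that state and $0$ otherwise. The current state, and hence the next change ($+1$, $-1$ or $0$) of every counter, is now determined by which counters are zero. Represent each counter as $n^+-n^-$, where $n^+$ counts its increments and $n^-$ its decrements. A zero test becomes $n^+=n^-$. ❑

**Proof of Theorem 3.1, part 1.** Given an increment system, take variables $s,x_1,\dots,x_k$ and put
$$F\tau=\mathbf I(\tau\sqcup s)\sqcup\mathbf I(\tau\sqcup\overline s).$$
Obtain $\hat\gamma_i$ and $\hat\eta$ by replacing each equation $n_j=n_l$ with $x_j=x_l$. Let $N$ be $\bigcirc$ or $\Box$, according to the language. In (2), take $\mathsf{init}=\bigwedge_i(x_i=\emptyset)$, $\mathsf{halt}=\hat\eta$ and
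$$\mathsf{step}=(Ns=s)\wedge\bigwedge_i\Big((x_i\ne Fx_i)\wedge(\hat\gamma_i\to Nx_i=Fx_i)\wedge(\neg\hat\gamma_i\to Nx_i=x_i)\Big).$$
If $N=\Box$, add to (2) the conjunct $\Box^+(p\subseteq Np)$ for each of the variables $p$. It says that $p$ never shrinks. So in both languages $(Np)(t)=p(t+1)$ whenever $t\geq 0$ and $t+1$ exists.

Suppose the formula holds. Read $F$ as an operation on sets, with $s$ fixed at $s(0)$, and let $X_n=F^n\emptyset$. Each $X_n$ is open, so $X_n\subseteq X_{n+1}$. We claim that, for $0\le t\le T$,
$$s(t)=s(0),\qquad x_i(t)=X_{n_i(t)},\qquad X_0\subsetneq X_1\subsetneq\dots\subsetneq X_{\max_i n_i(t)}. \tag{3}$$
This is true at $0$. If it is true at $t$, then $x_i(t)=x_j(t)$ iff $n_i(t)=n_j(t)$, so $\hat\gamma_i$ and $\hat\eta$ agree with $\gamma_i$ and $\eta$ at $t$. For $t<T$, the formula $\mathsf{step}$ therefore gives the first two assertions at $t+1$, and its conjuncts $x_i\ne Fx_i$ give the third. At $t=T$ we conclude that $\eta$ holds.

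Conversely, let $\eta$ hold after $T$ steps. Take the space $\{0,\dots,T\}$ whose open sets are the initial segments $[0,n)$, and let $s$ be the set of its even numbers. For $n\le T$, one of $s,\overline s$ contains $n$ but not $n+1$, and the other omits $n$. Hence $F[0,n)=[0,n+1)$. Since $n_i(t)\le t$, the values $x_i(t)=[0,n_i(t))$ satisfy the formula. ❑

## Appendix B. Lower Complexity Bounds

Satisfiability of future-time $\mathcal{PTL}$ is PSPACE-hard over $\mathbb N$, hence over $\mathbb Z$, and over finite flows (Sistla & Clarke, 1985; De Giacomo & Vardi, 2013). Replace each propositional variable by an equation between two region variables of its own. A one-point space realises any sequence of truth values, so the lower bound in part 2 follows.

For parts 3 and 4 we use programs whose storage consists of
$$a\in\{0,1\}^n,\qquad A\subseteq\{0,1\}^n,\qquad \mathcal A\subseteq 2^{\{0,1\}^n}.$$
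Here $n\geq1$ is given in unary. The *accessible bits* are $a_1,\dots,a_n$ and the truth values $[a\in A]$ and $[A\in\mathcal A]$. Flipping the last two means replacing $A$ by $A\triangle\{a\}$ and $\mathcal A$ by $\mathcal A\triangle\{A\}$, respectively.

A *program* has lines $0,\dots,h$. Each line $j<h$ is either 'flip $\beta$; go to $k$' or 'if $\beta$ go to $k$, else to $l$', for an accessible bit $\beta$. It starts at line $0$ with $a=0\dots0$ and $A,\mathcal A$ empty, and halts on reaching line $h$. It has *level* 1 if it does not use $[A\in\mathcal A]$, and level 2 otherwise.

**Lemma B.1.** *Halting is EXPSPACE-hard at level 1 and 2EXPSPACE-hard at level 2.*

**Proof.** By the usual coding of alphabets and inputs, it suffices to simulate a deterministic Turing machine with symbols $0,1$ that starts on cell $0$ of an all-zero tape and stays within the first $2^n$, respectively $2^{2^n}$, cells.

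At level 1, let $A$ be the tape and $a$ the head position. To add or subtract one, flip digits from the least significant one up to and including the first $0$, respectively the first $1$. This takes $O(n)$ lines.

At level 2, let $\mathcal A$ be the tape and $A$ the head position, read as the number whose $a$-th digit is $[a\in A]$. The same procedure adds or subtracts one: reset $a$ to zero and pass through the digits by incrementing $a$. This again takes $O(n)$ lines. ❑

**Proof of Theorem 3.1, lower bounds in parts 3 and 4.** We encode a program of level 2. For level 1, omit everything involving $g,w,z,f$ or $\mathcal A$; only equations between region terms then remain.

Take region variables $u_i,c_i$ $(1\le i\le n)$, $m,g,w$ and $p_0,\dots,p_h$. The $c_i$ will store $a$, while $m$ stores $A$ and $w$ stores $\mathcal A$. Put
$$e=c_1\cdot\ldots\cdot c_n,\qquad z=u_1\sqcap-u_1,\qquad f=z\setminus(m\oplus g).$$
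The terms $e$ and $f$ select the current cells of the two memories. Define the following formulas.

| $\beta$ | $\mathsf{read}_\beta$ | $\mathsf{flip}_\beta$ | $\mathsf{keep}_\beta$ |
|---|---|---|---|
| $a_i$ | $c_i\ne u_i$ | $\bigcirc c_i=-c_i$ | $\bigcirc c_i=c_i$ |
| $[a\in A]$ | $m\cdot e\ne0$ | $\bigcirc m=m\oplus e$ | $\bigcirc m=m$ |
| $[A\in\mathcal A]$ | $w\sqcap f\ne\emptyset$ | $z\sqcap\bigcirc w=(z\sqcap w)\triangle f$ | $\bigcirc w=w$ |

Let $\mathsf{at}_j$ say that $p_j$ is the only one of $p_0,\dots,p_h$ different from $0$. In (2), take $\mathsf{halt}=\mathsf{at}_h$ and
$$\mathsf{init}=\mathsf{at}_0\wedge\bigwedge_i(c_i=u_i)\wedge(m=0)\wedge(w=0).$$
The formula $\mathsf{step}$ is the conjunction of
$$\bigcirc u_i=u_i\ \ (1\le i\le n),\qquad \bigcirc g=g,\qquad e\ne0,\qquad z\subseteq e,\qquad f\ne\emptyset \tag{4}$$
and, for each line $j<h$, whichever of the following matches its instruction:
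$$\mathsf{at}_j\to\bigcirc\mathsf{at}_k\wedge\mathsf{flip}_\beta\wedge\bigwedge_{\beta'\ne\beta}\mathsf{keep}_{\beta'},$$
$$\mathsf{at}_j\to(\mathsf{read}_\beta\to\bigcirc\mathsf{at}_k)\wedge(\neg\mathsf{read}_\beta\to\bigcirc\mathsf{at}_l)\wedge\bigwedge_{\beta'}\mathsf{keep}_{\beta'}.$$
The result is a $\mathcal{PTL}\circ\mathcal{RC}$-formula computable in polynomial time.

*Suppose the formula holds.* The sets $u_i,g,z$ are constant up to moment $T$. For $a\in\{0,1\}^n$, let $E_a$ be the product of the $u_i$ with $a_i=0$ and the $-u_i$ with $a_i=1$. Then $E_a\cdot E_{a'}=0$ for $a\ne a'$. Put
$$M_A=\sum_{a\in A}E_a,\qquad F_A=z\setminus(M_A\oplus g).$$
We show by induction on $t\le T$ that, if the program is at line $j$ with storage $(a,A,\mathcal A)$ after $t$ steps, then at moment $t$ the formula $\mathsf{at}_j$ holds and
$$c_i=\begin{cases}u_i&\text{if }a_i=0,\\-u_i&\text{if }a_i=1,\end{cases}\qquad m=M_A,\qquad z\cap w=\bigcup_{B\in\mathcal A}F_B. \tag{5}$$
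In particular, $e=E_a$ and $f=F_A$. For $t=0$ this is $\mathsf{init}$.

Assume it up to some $t<T$. Call a value of $a$ or $A$ *visited* if it occurs by step $t$. All members of a visited $A$, and of the current $\mathcal A$, are visited, since only current values are ever inserted. By (4), visited values satisfy
$$E_a\ne0,\qquad z\subseteq E_a,\qquad F_A\ne\emptyset .$$
If $A\ne B$ are visited, choose $d\in A\triangle B$. Then
$$z\subseteq E_d\subseteq M_A\oplus M_B\subseteq(M_A\oplus g)\cup(M_B\oplus g),$$
so $F_A\cap F_B=\emptyset$.

Thus the visited $E_a$ are nonzero with pairwise products $0$, and the visited $F_A$ are nonempty and pairwise disjoint. Also $u_i\neq -u_i$. By (5), each $\mathsf{read}_\beta$ therefore gives the value of $\beta$, and $\mathsf{flip}_\beta$ and $\mathsf{keep}_\beta$ perform the corresponding updates of (5). As $\mathsf{at}_h$ fails at $t$, we have $j<h$, and the conjunct for line $j$ completes the induction. At moment $T$ both $\mathsf{at}_j$ and $\mathsf{at}_h$ hold, so the program halts.

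*Suppose the program halts.* For each $B\subseteq\{0,1\}^n$ take a broom with root $B$ and leaves $(B,d)$, $d\in\{0,1\}^n$. When the storage is $(a,A,\mathcal A)$, put the leaf $(B,d)$ into

- $u_i$ iff $d_i=0$, and $c_i$ iff $d_i=a_i$;
- $g$ iff $d\in B$, and $m$ iff $d\in A$;
- $w$ iff $B\in\mathcal A$, and $p_j$ iff the current line is $j$.

Then $z$ is the set of roots. The leaves of $e$ are the $(B,a)$, so $z\subseteq e$. The root $B$ lies in $m\oplus g$ iff $B\ne A$, so $f=\{A\}$. Finally, $z\cap w=\mathcal A$. Hence (4) holds and the formulas in the table describe the program's operations, so (2) is satisfied. ❑

## Appendix C. Upper Complexity Bounds

### C.1 Paths

A *graph* is a directed graph with a set of *final* vertices. A *path* over a flow of time is a sequence $(v_t)$ with $v_t\to v_{t+1}$ whose last vertex, if there is one, is final. If vertices are labelled by sets of atoms of a formula $\varphi$, a path is a $\mathcal{PTL}$-model with these atoms as propositional variables. It *satisfies* $\varphi$ if $\varphi$ holds at some moment. The next lemma is the argument of Sistla and Clarke (1985).

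**Lemma C.1.** (a) *Suppose the vertices are words of length at most $s\ge|\varphi|$, and vertices, edges, finality and labels can be recognised in space polynomial in $s$. Then the existence of a path satisfying $\varphi$ over $\mathbb N$ (or $\mathbb Z$, or some finite flow) is decidable in space polynomial in $s$.*

(b) *In any labelled graph, suppose a path over $\mathbb N$ or $\mathbb Z$ satisfies $\varphi$ and, in each infinite direction, visits some vertex infinitely often. Then some path over the same flow satisfies $\varphi$ and has finitely many distinct vertices.*

**Proof.** Mark each moment by a set $\Sigma_t$ of subformulas that respects the Booleans and the label of $v_t$. For consecutive moments require
$$\psi\,\mathcal U\chi\in\Sigma_t\quad\text{iff}\quad \chi\in\Sigma_{t+1}\ \text{ or }\ \{\psi,\psi\,\mathcal U\chi\}\subseteq\Sigma_{t+1}.$$
Require that a last mark contain no $\mathcal U$-formula. If there is no last moment, require each $\psi\,\mathcal U\chi$ to be *discharged* at arbitrarily late $t$, meaning that $\psi\,\mathcal U\chi\notin\Sigma_t$ or $\chi\in\Sigma_t$. Impose the mirror conditions for $\mathcal S$. By induction on subformulas, these conditions hold iff each $\Sigma_t$ consists of the subformulas true at $t$.

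If a vertex recurs in an infinite direction, it recurs with the same mark. Beyond a moment marked by $\varphi$, choose two such occurrences between which all $\mathcal U$-formulas (in the past direction, all $\mathcal S$-formulas) are discharged. Repeating this segment forever preserves the conditions. This proves (b).

For (a), it is therefore enough to guess a finite marked walk through a mark containing $\varphi$. Each of its two ends must, as the flow requires, be a legitimate endpoint or lie on a discharging closed walk. Guessing one vertex at a time needs only a bounded number of marked vertices and a list of discharged formulas. Nondeterminism is removed at the cost of squaring the space (Savitch, 1970). ❑

For a graph $G$, let $PG$ be the graph of nonempty sets of its vertices. Put $X\to Y$ if every member of $X$ has a successor in $Y$ and every member of $Y$ has a predecessor in $X$. A set is final if all its members are.

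**Lemma C.2.** *A sequence $(X_t)$ is a path in $PG$ iff there is a nonempty set $\Pi$ of paths in $G$ with $X_t=\{\pi_t\mid\pi\in\Pi\}$ for all $t$.*

**Proof.** Sufficiency is immediate. For necessity, extend each member of each $X_t$ step by step in both directions, staying inside the sets $X_v$. ❑

### C.2 From Models to Paths and Back

Fix a $\mathcal{PTL}\circ\mathcal{RC}$-formula $\varphi$, and let $\Theta$ be the set of its region subterms. A *type* is a map $a:\Theta\to\{0,1\}$ respecting $-$ and $\cdot$. Let $G$ be the graph of types in which $a\to b$ iff $a(\bigcirc\varrho)=b(\varrho)$ for all $\bigcirc\varrho\in\Theta$. A type is final if it vanishes on all these $\bigcirc\varrho$.

For an atom $\forall\tau$ of $\varphi$ and a nonempty set $B$ of types, compute $\tau[B]\in\{0,1\}$ by Boolean evaluation from
$$\varrho[B]=\max_{a\in B}a(\varrho),\qquad(\mathbf I\varrho)[B]=\min_{a\in B}a(\varrho).$$
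Write $B\models\forall\tau$ if $\tau[B]=1$ and $\tau[\{a\}]=1$ for all $a\in B$. Label a vertex $S$ of $PPG$ by the atoms $\alpha$ such that $B\models\alpha$ for all $B\in S$.

**Lemma C.3.** *The formula $\varphi$ has a model over a given flow iff it is satisfied by a path in $PPG$ over that flow.*

**Proof.** In any model, let $[a]_t$ be the product of the regions $\varrho(t)$ with $a(\varrho)=1$ and the regions $-\varrho(t)$ with $a(\varrho)=0$. As $a$ ranges over types, these *cells* have sum $U$ and pairwise products $0$. Put
$$B_t(x)=\{a\mid x\in[a]_t\}.$$
Finite sums are unions. So $\varrho(t)$ is the union of the cells with $a(\varrho)=1$, and $U\setminus\mathbf I\varrho(t)=-\varrho(t)$ is the union of the others. Hence $x\in\tau(t)$ iff $\tau[B_t(x)]=1$. A nonempty cell $[a]_t$ has an interior point $y$, and then $B_t(y)=\{a\}$. Consequently, for every atom $\alpha$ of $\varphi$,
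$$\alpha\text{ holds at }t\quad\text{iff}\quad B_t(x)\models\alpha\text{ for all }x\in U. \tag{6}$$

($\Rightarrow$) We have $[a]_t=\bigcup_b[a]_t\cdot[b]_{t+1}$, and $[a]_t\cdot[b]_{t+1}\ne0$ implies $a\to b$. So every member of $B_t(x)$ has a successor in $B_{t+1}(x)$. Predecessors are found symmetrically, and nonempty cells at a last moment have final types. Thus $(B_t(x))_t$ is a path in $PG$ for each $x$. By Lemma C.2, the sets $S_t=\{B_t(x)\mid x\in U\}$ form a path in $PPG$. By (6), it satisfies $\varphi$.

($\Leftarrow$) By Lemma C.2, decompose the given path into paths $\beta$ in $PG$, and each $\beta$ into a set $\Pi_\beta$ of paths in $G$. For each $\beta$ take a broom with root $\beta$ and leaves $(\beta,\pi)$, $\pi\in\Pi_\beta$. Put this leaf into the region $p(t)$ iff $\pi_t(p)=1$. By induction on $\varrho\in\Theta$, it lies in $\varrho(t)$ iff $\pi_t(\varrho)=1$. Therefore $B_t(\beta,\pi)=\{\pi_t\}$ and $B_t(\beta)=\beta_t\ni\pi_t$. By (6), the atoms true at $t$ are exactly those in the label of the given path. ❑

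### C.3 The Three Bounds

**Proof of Theorem 3.1, upper bounds.** We first treat $\mathbb N$, $\mathbb Z$ and finite flows.

*The case of $\mathcal{RC}$.* A vertex of $PPG$ can be written with $2^{2^{|\Theta|}}$ bits. Lemmas C.3 and C.1(a) give 2EXPSPACE.

*The case of $\mathcal{BRCC}$-8.* For the four atoms (1), the condition $B\models\alpha$ says that there are no $a,b\in B$ with, respectively,
$$a(\varrho)=b(\sigma)=1;\qquad a(\varrho)>b(\sigma);\qquad a(\varrho)=a(\sigma)=1;\qquad a(\varrho)>a(\sigma). \tag{7}$$
So only pairs of types matter. Give $G\times G$ componentwise edges and finality. Label a vertex $K$ of $P(G\times G)$ by the atoms $\alpha$ such that $\{a,b\}\models\alpha$ for all $(a,b)\in K$. The maps
$$S\mapsto\bigcup_{B\in S}B\times B,\qquad K\mapsto\{\{a,b\}\mid(a,b)\in K\}$$
between $PPG$ and $P(G\times G)$ preserve edges, finality and labels. We may therefore search in $P(G\times G)$, whose vertices take $4^{|\Theta|}$ bits. This gives EXPSPACE.

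*The case of $\mathcal{RCC}$-8.* Now every map $\Theta\to\{0,1\}$ is a type, so the vertices of $G\times G$ are all the vectors in $\{0,1\}^{2|\Theta|}$. We use the classical fact that a set of Boolean vectors is definable by a 2-CNF iff it is closed under coordinatewise ternary majority (Schaefer, 1978). Let $K^*$ be the closure of $K$ under majority.

Edges and finality in $G\times G$ are defined by equations between coordinates or with $0$, and majority preserves these. So if $K\to L$, the vectors with a successor in $L^*$ form a majority-closed set containing $K$, and similarly for predecessors. Hence $K^*\to L^*$. Likewise, $K^*$ is final if $K$ is. By (7), $\{a,b\}\models\alpha$ is a 2-CNF condition on $(a,b)$, so $K$ and $K^*$ have the same label.

We may thus restrict the search to vertices given by 2-CNFs, which take $O(|\Theta|^2)$ bits. Nonemptiness, edges, finality and labels can be checked in polynomial space by enumerating vectors. This gives PSPACE.

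*The finite state assumption.* For each $\varrho\in\Theta$ take a fresh region variable $r_\varrho$, and put
$$\varphi'=\varphi\ \wedge\ \Box\bigwedge_{\varrho\in\Theta}(r_\varrho=\bigcirc r_\varrho)\ \wedge\ \Box\Diamond\bigwedge_{\varrho\in\Theta}(\varrho=r_\varrho).$$
Over $\mathbb Z$, add the same two conjuncts with $\Box_P,\Diamond_P$ and a second set of fresh variables. Then $\varphi'$ belongs to the same language as $\varphi$. We show that $\varphi$ has a model with **FSA** iff $\varphi'$ has a model.

Write $v_t=(\varrho(t))_{\varrho\in\Theta}$. Under **FSA**, some such tuple recurs in each infinite direction. Giving the fresh variables its components as constant values satisfies $\varphi'$.

Conversely, in a model of $\varphi'$ some tuple recurs in each infinite direction. Form the graph with vertices $v_t$ and edges $v_t\to v_{t+1}$, and label $v_t$ by the atoms of $\varphi$ true at $t$, which it determines. Every vertex respects $-$ and $\cdot$, and every edge $v\to v'$ has $v(\bigcirc\varrho)=v'(\varrho)$. So every path in this graph lists the values of $\Theta$ in a model on the same space. Lemma C.1(b) gives a path satisfying $\varphi$ with finitely many distinct vertices. With all other variables empty, the corresponding model satisfies **FSA**. ❑

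This completes the proof of Theorem 3.1.

## Appendix D. The Supplements

**Proof of Corollary 3.2.** The lower bounds are inherited from Theorem 3.1. For the upper bounds, we eliminate $\mathcal U$ and $\mathcal S$ from region terms in favour of $\bigcirc$, innermost first.

In the models concerned, the values of finitely many region terms generate a finite Boolean algebra of regions. Call its minimal nonzero elements *pieces*. The operation $\mathbf{CI}$ distributes over finite unions of closed sets and turns finite intersections of regions into products. Hence $\mathbf{CI}(\varrho\,\mathcal U\sigma)$ is evaluated on each piece as in $\mathcal{PTL}$.

Replace this term by a fresh region variable $r$, and require $r=\bigcirc(\sigma+\varrho\cdot r)$ at all moments. Then $r$ contains the intended value, and any surplus piece stays in $r$ and outside $\sigma$ at all later moments. On a finite flow this is impossible, as $r=0$ at the last moment. On $\mathbb N$ and $\mathbb Z$, take another fresh region variable $o$ and add
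$$\Box\big(o\subseteq\bigcirc(\sigma+o)\big)\ \wedge\ \Box\Diamond(r\subseteq o)\ \wedge\ \Box\Diamond(o=0).$$
A surplus piece would enter $o$ and never leave, contrary to the last conjunct.

Conversely, let $r$ have its intended value. As there are finitely many pieces, we can choose disjoint intervals $[t_k,t_k']$ tending to infinity such that each piece of $r(t_k)$ lies in $\sigma$ somewhere in $(t_k,t'_k]$. Put the piece into $o$ from $t_k$ until just before the first such moment, and put nothing else into $o$. This satisfies the new conjuncts and preserves **FSA**.

For $\mathcal S$ the argument is mirrored. Require $\bigcirc r=\sigma+\varrho\cdot r$ at all moments having a successor, and $r=0$ at a first moment. Over $\mathbb Z$, add $\Box_P(\bigcirc o\subseteq\sigma+o)$, $\Box_P\Diamond_P(r\subseteq o)$ and $\Box_P\Diamond_P(o=0)$. The translation is polynomial, so Theorem 3.1 applies. ❑

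**Proof of Theorem 3.3.** We repeat Appendix A, storing $n_i$ in two region variables $p_i,q_i$. Let $N$ be $\bigcirc$ or $\mathbf{CI}\Box$, and put
$$\varrho^\circ=\overline\varrho\sqcup\mathbf I\varrho,\qquad H(\tau,\tau')=\tau'\sqcup\mathbf I(\overline{\tau'}\sqcup\tau).$$
Translate $n_i=n_j$ as $q_i^\circ=q_j^\circ$. In (2), take $\mathsf{halt}=\hat\eta$ and $\mathsf{init}=\bigwedge_i(p_i=p_1\wedge q_i=q_1)$. Let $\mathsf{step}$ be the conjunction, over all $i$, of
$$q_i^\circ\ne H(p_i^\circ,q_i^\circ),$$
$$\hat\gamma_i\to(Np_i)^\circ=q_i^\circ\ \wedge\ (Nq_i)^\circ=H(p_i^\circ,q_i^\circ),$$
$$\neg\hat\gamma_i\to Np_i=p_i\ \wedge\ Nq_i=q_i.$$
For $N=\mathbf{CI}\Box$, again add $\Box^+(p\subseteq Np)$ for each of the variables $p$. Since $\Box p$ is closed, this makes $p$ nondecreasing, and so $Np$ is its next value.

Suppose the formula holds. Put $Y_0=p_1^\circ(0)$, $Y_1=q_1^\circ(0)$ and $Y_{n+2}=H(Y_n,Y_{n+1})\supseteq Y_{n+1}$. The induction used for (3) gives, for $0\le t\le T$,
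$$p_i^\circ(t)=Y_{n_i(t)},\qquad q_i^\circ(t)=Y_{n_i(t)+1},\qquad Y_1\subsetneq\dots\subsetneq Y_{\max_i n_i(t)+1}.$$
So the system halts.

Conversely, let it halt after $T$ steps. We attach isolated points to a version of the Rieger–Nishimura ladder (Nishimura, 1960). Take isolated points $*,0',\dots,T'$ and further points $0,\dots,T$, where the least neighbourhood of $n$ is
$$\{*,n,n'\}\cup\{m,m'\mid m\le n-2\}.$$
For $n\le T+1$, let $R_n$ be the closure of $\{*\}\cup\{m'\mid m<n\}$. These regions increase with $n$, and $R_n^\circ$ consists of the isolated points and $0,\dots,n-1$. For $n<T$, the only point among $n,\dots,T$ with a neighbourhood omitting $n$ is $n+1$. Hence
$$H(R_n^\circ,R_{n+1}^\circ)=R_{n+1}^\circ\cup\mathbf I(U\setminus\{n\})=R_{n+2}^\circ\ne R_{n+1}^\circ .$$
The values $p_i(t)=R_{n_i(t)}$ and $q_i(t)=R_{n_i(t)+1}$ therefore satisfy the formula. ❑

## References

Balbiani, P., & Condotta, J.-F. (2002). Computational complexity of propositional linear temporal logics based on qualitative spatial or temporal reasoning. In *Proceedings of FroCoS 2002*. Springer.

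De Giacomo, G., & Vardi, M. (2013). Linear temporal logic and linear dynamic logic on finite traces. In *Proceedings of IJCAI 2013*, 854–860.

Gabelaia, D., Kontchakov, R., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2005). Combining spatial and temporal logics: Expressiveness vs. complexity. *Journal of Artificial Intelligence Research, 23*, 167–243. arXiv:1110.2726.

Hampson, C., & Kurucz, A. (2015). Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Transactions on Computational Logic, 16*(3). arXiv:1407.1386.

Hodkinson, I., Wolter, F., & Zakharyaschev, M. (2000). Decidable fragments of first-order temporal logics. *Annals of Pure and Applied Logic, 106*, 85–134.

Jones, N. (2001). The expressive power of higher-order types or, life without CONS. *Journal of Functional Programming, 11*, 55–94.

Konev, B., Kontchakov, R., Wolter, F., & Zakharyaschev, M. (2006). On dynamic topological and metric logics. *Studia Logica, 84*, 129–160.

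Kontchakov, R., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2007). Spatial logic + temporal logic = ? In *Handbook of Spatial Logics*, 497–564. Springer.

Kuratowski, K. (1966). *Topology*, Vol. I. Academic Press.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nishimura, I. (1960). On formulas of one variable in intuitionistic propositional calculus. *Journal of Symbolic Logic, 25*, 327–331.

Savitch, W. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*, 177–192.

Schaefer, T. (1978). The complexity of satisfiability problems. In *Proceedings of STOC 1978*, 216–226.

Sistla, A., & Clarke, E. (1985). The complexity of propositional linear temporal logics. *Journal of the ACM, 32*, 733–749.

Stockmeyer, L. (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

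Wolter, F., & Zakharyaschev, M. (2000). Spatio-temporal representation and reasoning based on RCC-8. In *Proceedings of KR 2000*, 3–14.
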